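# On the Degrees of Freedom of Almost Every Deterministic Interference Channel: A Sublinear Upper Bound

Claude

*Autonomous unpublished manuscript*

*Abstract*—Interference alignment achieves $K/2$ degrees of freedom (DoF) on almost every linear $K$-user interference channel. This paper shows that for general input-output maps, not even a constant fraction of $K$ is achievable. For large $K$ and every alphabet size $q$, all but a fraction $2^{-qK}$ of the deterministic channels on $\mathbb Z_q$ have sum capacity $O(K\log\log K/\log K)$ symbols per use. The bound covers all codes of all block lengths, and it follows from a general converse based on a test of bounded length. That converse also shows that almost every channel which adds polynomial terms of degrees $2,\dots,d$ to the desired signal has sum capacity $\Theta(K/d)$, provided that $q$ is prime, $d<q\le K$, and $K$ is large in terms of $d$.

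## I. INTRODUCTION

For linear interference channels, alignment is the rule. Each of $K$ users obtains half of its interference-free DoF on generic time-varying channels [2] and on almost every constant real channel [3], [4], [5]. Channels that fall short, such as those with nonzero rational gains [6], form a set of measure zero.

Jafarian and Vishwanath [1] carried the question to non-linear deterministic channels. They proposed schemes aimed at $K/2$ DoF for three classes of polynomials, and called for a theory of alignment for arbitrary input-output systems. The first question for such a theory is whether alignment remains the rule. Can long, carefully designed codes give each user a constant share of a typical channel, or does this require special structure?

In this paper we show that it requires special structure. Rates below are in $q$-ary symbols per channel use.

- **A general converse (Theorem 1).** For each large $D$ we define a test whose length depends only on $D$. If $K\ge D^{20}$ and every receiver passes the test, the sum capacity is at most $51K/D$.
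- **Almost every channel (Theorem 2).** For large $K$, almost every deterministic channel has sum capacity $O(K\log\log K/\log K)$, uniformly in $q$. Hence the DoF per user tend to zero as $K$ grows. This remains true if the channel is required to be cyclically symmetric, or if the desired signal enters additively.
- **Almost every polynomial channel (Theorem 3).** Let each receiver see its own input plus a random polynomial with terms of degrees $2,\dots,d$. For primes $d<q\le K$, and $K$ large in terms of $d$, the sum capacity is $\Theta(K/d)$ with high probability. So the order $K/D$ in the general converse is optimal.

The difficulty is that the channel is fixed and known to everyone, while the block length is unbounded. A channel is described by $Kq^K$ symbols, so no union bound over codes is possible. The closest earlier work we know is that of Karamchandani, Niesen and Diggavi [7] on function computation over two-user multiple-access channels. Their random-channel results concern a single channel use. In their multi-use result, the random object is a target function that grows with the block length. The collapse of DoF proved by Davoodi and Jafar [8] holds at all block lengths, but it rests on the transmitters' uncertainty about the channel.

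Our proof borrows several ideas. Splitting the users into groups, so that each output ignores one group, comes from multiparty communication complexity [9]. For linear codes, a similar splitting of coordinates underlies the product Singleton bound [10], [11]. Conditioning on a few coordinates to stabilize the rest is known as pinning [12], and conditionally independent copies are used as in [13]. We verify the test by the moment method used for random polynomials in [14], [15]. The main new steps are a covering lemma valid for arbitrary codes (Lemma 2) and the reduction to bounded length (Theorem 1).

Section II describes the channel. Section III contains the definitions and two combinatorial lemmas. Section IV proves the general upper bound. Section V treats three channel models, and Section VI lists what remains open.

## II. DETERMINISTIC CHANNEL MODEL

All inputs and outputs lie in $\mathbb Z_q$, where $q\ge2$. Receiver $i$ observes

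$$Y_i=h_i(X_i,V_i),\qquad V_i=(X_j)_{j\ne i}. \tag{1}$$

We call $V_i$ the *interference vector*. The functions $h_i$ are the same in every time slot and are known to all terminals. Messages are independent and there is no feedback.

The model of [1] is the case in which $q$ is prime and the $h_i$ are cyclic shifts of one polynomial that does not depend on $q$. We allow arbitrary functions for each $q$. A random channel is drawn once, and the code is designed afterwards.

## III. PRELIMINARIES AND DEFINITIONS

Write $[n]=\{1,\dots,n\}$. Entropies are to base $q$, so a symbol or a bit has entropy at most 1. For words $X_j\in\mathbb Z_q^n$, the restriction to slots $S\subseteq[n]$ is $X_{j,S}$. The vector of all $K$ inputs in slot $u$ is $\mathbf X_u$. The random set $[n]_p$ contains each slot independently with probability $p$.

Throughout, $D$ is an integer with $D\ge D_0$, where $D_0$ is a sufficiently large absolute constant. We set

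$$k=D^8,\qquad \Omega=[k]^D,\qquad M=Dk^D .$$

**Definition 1** (Degrees of Freedom). *The sum capacity $C_{\rm sum}$ is the supremum of the sum rates, in $q$-ary symbols per use, achievable with vanishing average error probability. Given one channel for each $q$, we put $\mathrm{DoF}=\limsup_{q\to\infty}C_{\rm sum}$.*

By Fano's inequality,

$$C_{\rm sum}\le\sup\frac1n\sum_{i=1}^K I(X_i;Y_i), \tag{2}$$

where the supremum is over $n$ and over independent random words $X_1,\dots,X_K\in\mathbb Z_q^n$.

**Definition 2** (Grid). *A $D$-grid for Receiver $i$ consists of a length $\ell\le D$, a fixed word $x\in\mathbb Z_q^\ell$, a partition of $[K]\setminus\{i\}$ into groups $G_1,\dots,G_D$, and independent random words $\xi_j^a\in\mathbb Z_q^\ell$ for $j\ne i$ and $a\in[k]$.*

*Its blocks and interference vectors are*

$$U_{b,a,u}=(\xi^a_{j,u})_{j\in G_b},\qquad V_u^\omega=(U_{1,\omega_1,u},\dots,U_{D,\omega_D,u}),$$

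*for $u\in[\ell]$ and $\omega\in\Omega$. Let $\nu^\omega$ be the number of distinct vectors among $V_1^\omega,\dots,V_\ell^\omega$. The grid is rich if every block has entropy at least $K/k$.*

In words, each group prepares $k$ short transmissions, and the channel is run on all $k^D$ combinations.

**Definition 3** (Scattering). *The function $h_i$ is $D$-scattering if every rich $D$-grid satisfies*

$$H\Big(\big(h_i(x_u,V_u^\omega)\big)_{u,\omega}\Big)\ge\sum_{\omega\in\Omega}\mathbb E\,\nu^\omega-k^{D-1}. \tag{3}$$

Thus, apart from repetitions, the outputs on a grid have nearly full entropy. The test involves at most $M$ channel uses. A linear function fails it, since its outputs on a grid have entropy at most $Dk\ell$.

The first lemma is a variant of Talagrand's inequalities for product measures, proved by his induction [16].

**Lemma 1.** *Let $\mathcal F$ be a nonempty family of subsets of $[n]$ that is closed under taking subsets. Let $\rho(T)$ be the least number of elements whose removal from $T$ leaves a member of $\mathcal F$. For $0<p<1/2$,*

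$$\mathbb E\,2^{\rho([n]_p)}\cdot\Pr\big([n]_{2p}\in\mathcal F\big)\le1 .$$

*Proof:* The case $n=0$ is trivial. For $n\ge1$, define families of subsets of $[n-1]$ by $\mathcal F_0=\{S:S\in\mathcal F\}$ and $\mathcal F_1=\{S:S\cup\{n\}\in\mathcal F\}$. Let their probabilities under $[n-1]_{2p}$ be $\alpha>0$ and $z\alpha$, where $0\le z\le1$.

If $n\in T$, we may either keep $n$ and move the rest into $\mathcal F_1$, or remove $n$ and move the rest into $\mathcal F_0$. By induction,

$$\mathbb E\,2^{\rho([n]_p)}\le\frac{1-p+p\min(1/z,2)}{\alpha}\le\frac{1+2p(1-z)}{\alpha}.$$

Multiply by $\Pr([n]_{2p}\in\mathcal F)=\alpha(1-2p(1-z))$. ∎

By a *polymatroid* we mean a function $f$ on subsets of $[n]$, with $f(\emptyset)=0$, for which $f(t|S)=f(S\cup\{t\})-f(S)$ lies in $[0,1]$ and is nonincreasing in $S$. The entropy of the restriction of a random word is an example.

**Lemma 2** (Covering Lemma). *For every polymatroid $f$ there are a set $B$ with $f(B)\le44n/D$, and clusters $c(t)\ni t$ of size at most $D$ for $t\notin B$, with the following property.*

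*For every $A\subseteq[n]\setminus B$ with $|A|\ge n/D$, there are $A^*\subseteq A$ with $|A^*|\ge D^{-7}n$ and sets $T_1,\dots,T_D$ such that, with $\Gamma=\bigcup_{t\in A^*}c(t)$:*

1) *the clusters $c(t)$, $t\in A^*$, are pairwise disjoint;*
2) *$T_1,\dots,T_D$ cover $[n]\setminus\Gamma$;*
3) *$f\big(u\,|\,T_b\cup(\Gamma\setminus c(t))\big)>D^{-6}$ for all $t\in A^*$, $u\in c(t)$ and $b\in[D]$.*

*Proof:* Put $m=\lfloor D/10\rfloor$, $\eta=D^{-6}$, $\Lambda=m(m+4)\le D^2/50$, and $R=[n]_{1/m}$.

**Step 1: Pinning.** For $P\subseteq[n]$ and $\theta\in\{0,\eta,2\eta,\dots\}$, define

$$c_t(P,\theta)=\{u:f(t|P\cup\{u\})\le\theta\},\qquad p_t(P,\theta)=\Pr\big(f(t|P\cup R)\le\theta\big),$$

$$\phi_t(P,\theta)=\min\big(|c_t(P,\theta)|,m\big)+4p_t(P,\theta).$$

All three are nondecreasing in $P$ and $\theta$, and $0\le\phi_t\le m+4$. Fix $(P,\theta)$ maximizing

$$\sum_t\phi_t(P,\theta)-\Lambda(|P|+n\theta).$$

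Comparison with $(\emptyset,0)$ gives $|P|+n\theta\le n/m$. Set $B=\{t:p_t(P,\theta)\ge1/2\}$ and $c(t)=c_t(P,\theta)$. Clearly $t\in c(t)$.

The random set $\bar R=\{t:f(t|P\cup R)\le\theta\}$ satisfies

$$\sum_{t\in B\cap\bar R}f(t\,|\,B\cap[t-1])\le f(\bar R)\le|P|+|R|+n\theta .$$

Taking expectations, as in the proof of Shearer's inequality, gives $f(B)/2\le2n/m$. Hence $f(B)\le44n/D$.

If $R$ meets $c(t)$, then $t\in\bar R$. So for $t\notin B$ we have $(1-1/m)^{|c(t)|}>1/2$, and therefore $|c(t)|<m$.

**Step 2: Safe and tolerated sets.** Let $t\notin B$. Call $S$ *safe* for $t$ if $f(t|P\cup S)>\theta+\eta$. Subsets of safe sets are safe. If $S$ is safe for $t$ and $u\in c(t)$, then

$$f(u|S)\ge f(u|P\cup S)\ge f(t|P\cup S)-f(t|P\cup S\cup\{u\})>\eta. \tag{4}$$

In particular, $S$ is disjoint from $c(t)$.

Say that $t$ *tolerates* $Q$ if $\phi_t(P\cup Q,\theta+\eta)<\phi_t(P,\theta)+1$. Then $t$ also tolerates every subset of $Q$. The first term of $\phi_t$ is an integer and $|c(t)|<m$, so tolerance forces $c_t(P\cup Q,\theta+\eta)=c(t)$. It also forces $p_t(P\cup Q,\theta+\eta)<3/4$. Consequently:

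- (a) $Q\cup\{v\}$ is safe for $t$ for every $v\notin c(t)$;
- (b) $Q\cup R$ is safe for $t$ with probability greater than $1/4$. In particular, $Q$ is safe for $t$.

By the maximality of $(P,\theta)$, at most $\Lambda(|Q|+n\eta)$ slots fail to tolerate any given $Q$.

**Step 3: Thinning.** Let $A'\subseteq[n]\setminus B$ have size at least $D^{-4}n$, and let each $t\in A'$ carry a set $J(t)$ of at most $D$ slots. We claim that some $A''\subseteq A'$ has $|A''|\ge2D^{-3}|A'|$ and is such that every $t\in A''$ tolerates $\bigcup_{s\in A''\setminus\{t\}}J(s)$.

Sample each element of $A'$ independently with probability $\tau=1/(4\Lambda D)$. Call $t\in A'$ *bad* if it does not tolerate the union of $J(s)$ over the sampled $s\ne t$. A bad $t$ does not tolerate the union over all sampled $s$ either. So the expected number of bad elements is at most

$$\Lambda(D\tau|A'|+n\eta)\le|A'|/2 .$$

Whether $t$ is bad is independent of whether $t$ is sampled. The expected number of sampled elements that are not bad is thus at least $\tau|A'|/2\ge2D^{-3}|A'|$. For some outcome, these elements form the required $A''$.

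**Step 4: The cover.** Apply Step 3 to $A$ with $J(t)=c(t)$. We obtain $A_1$, of size at least $2D^{-4}n$, in which each $t$ tolerates $Q_t=\bigcup_{s\in A_1\setminus\{t\}}c(s)$. Let

$$\mathcal F_t=\{S:Q_t\cup S\text{ is safe for }t\}.$$

By (b), $\Pr(R\in\mathcal F_t)>1/4$.

Assign the slots independently and uniformly to classes $S_1,\dots,S_{2m}$. By Lemma 1 and Jensen's inequality, on average at most two removals put a given class in $\mathcal F_t$. So there are sets $L(t)$ with $\mathbb E|L(t)|\le4m$ and $S_b\setminus L(t)\in\mathcal F_t$ for every $b$. By Markov's inequality we can fix the classes so that

$$A_2=\{t\in A_1:|L(t)|\le8m\}$$

has size at least $D^{-4}n$.

Apply Step 3 to $A_2$ with $J(t)=c(t)\cup L(t)$, and call the result $A^*$. Then $|A^*|\ge D^{-7}n$, and each $t\in A^*$ tolerates $Q'_t=\bigcup_{s\in A^*\setminus\{t\}}(c(s)\cup L(s))$. Define the cover as follows.

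- For $b\le2m$, let $T_b=S_b\setminus\bigcup_{t\in A^*}L(t)$.
- For $a\le8m$, let $T_{2m+a}$ consist of the $a$-th element of $L(t)\setminus c(t)$, for each $t\in A^*$ that has one.
- Let any remaining $T_b$ be empty.

Property 2 is immediate. Property 1 holds because $Q_t$ is safe for $t$, and hence disjoint from $c(t)$.

For Property 3, consider $T_b\cup(\Gamma\setminus c(t))$. If $b\le2m$, it is contained in $Q_t\cup(S_b\setminus L(t))$. Otherwise it is contained in $Q'_t$, or in $Q'_t\cup\{v\}$ for some $v\notin c(t)$. In every case it is safe for $t$, and (4) applies. ∎

## IV. UPPER-BOUND

**Theorem 1.** *Let $D\ge D_0$, $K\ge D^{20}$ and $q\ge2$. If $h_1,\dots,h_K$ are all $D$-scattering, then*

$$C_{\rm sum}\le\frac{51K}{D}.$$

We will show that on most slots outside $B$, the only way to predict an output is that all users repeat earlier inputs. Such a prediction does not need the desired codeword, so these slots reveal little about it.

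*Proof:* Fix independent $X_1,\dots,X_K\in\mathbb Z_q^n$. Apply Lemma 2 to

$$f(S)=\frac1K\sum_jH(X_{j,S}),$$

and relabel the slots so that $B$ comes first. Let $E$ list the indicators of the events $\mathbf X_u=\mathbf X_v$, for all pairs $u,v$ lying in a common cluster. It has at most $nD^2$ bits. A genie gives $E$ to every receiver. Put

$$\gamma_u=\frac1K\sum_iI(X_i;Y_{i,u}\,|\,Y_{i,[u-1]},E)\in[0,1].$$

Since the inputs are independent, $\sum_iI(X_i;\mathbf X_B,E)\le H(\mathbf X_B,E)\le Kf(B)+nD^2$. The chain rule gives

$$\frac1K\sum_iI(X_i;Y_i)\le\frac{45n}{D}+\sum_{u\notin B}\gamma_u. \tag{5}$$

Let $A=\{t\notin B:\gamma_t>5/D\}$. If $|A|<n/D$, the last sum is at most $6n/D$, and the theorem follows from (2). So suppose that $|A|\ge n/D$. Take $A^*$, $\Gamma$ and $T_1,\dots,T_D$ from Lemma 2, and write $\Gamma^c=[n]\setminus\Gamma$.

For $t\in A^*$, let $\nu(t)$ be the number of distinct vectors $\mathbf X_u$ with $u\in c(t)$. Let $\nu_i(t)$ be the corresponding number for the interference vectors of Receiver $i$. The difference $\nu(t)-\nu_i(t)$ is at most the number of pairs in $c(t)$ whose input vectors differ in coordinate $i$ only. A pair counts for at most one $i$, so

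$$\sum_i\big(\nu(t)-\nu_i(t)\big)\le D^2. \tag{6}$$

If $\mathbf X_u$ repeats an earlier input vector of its cluster, then $E$ says which one, and the output repeats as well. Hence

$$\sum_{u\in\Gamma}H(Y_{i,u}\,|\,Y_{i,[u-1]},E)\le\sum_{t\in A^*}\mathbb E\,\nu(t). \tag{7}$$

We prove below that

$$H(Y_{i,\Gamma}\,|\,Y_{i,\Gamma^c},E,X_i)\ge\sum_{t\in A^*}\mathbb E\,\nu_i(t)-\frac{4n}{k}. \tag{8}$$

The left side of (8) is at most $\sum_{u\in\Gamma}H(Y_{i,u}|Y_{i,[u-1]},E,X_i)$. Subtract (8) from (7), average over $i$, and use (6). As $n\le D^7|A^*|$, we get

$$\sum_{t\in A^*}\gamma_t\le\sum_{u\in\Gamma}\gamma_u\le\frac{D^2|A^*|}{K}+\frac{4n}{D^8}\le\frac{5|A^*|}{D}.$$

This contradicts the definition of $A$. It remains to prove (8). Fix $i$ and drop it from the outputs.

**Resampling the codewords.** Assign each user $j\ne i$ to one of the groups $G_1,\dots,G_D$, uniformly and independently of everything else. Let $W$ consist of this assignment, the word $X_i$, and the restrictions $X_{j,T_b}$ for all $b$ and all $j\in G_b$.

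Given $W$, the words $X_j$ are still independent. Draw $k$ conditionally independent copies $X_j^1,\dots,X_j^k$ of each word with $j\neq i$. For $\omega\in\Omega$, let $X^\omega$ be the input in which User $i$ sends $X_i$ and each $j\in G_b$ sends $X_j^{\omega_b}$. Then $(W,X^\omega)$ has the same law as $(W,X)$.

Define $Y^\omega$ and $E^\omega$ from $X^\omega$, and let a superscript $\Omega$ denote the collection over all $\omega$. Conditioning and subadditivity give

$$\begin{aligned}k^DH(Y_\Gamma|Y_{\Gamma^c},E,X_i)&\ge H(Y_\Gamma^\Omega\,|\,Y^\Omega_{\Gamma^c},E^\Omega,W)\\&\ge H(Y_\Gamma^\Omega|W)-H(Y^\Omega_{\Gamma^c}|W)-H(E^\Omega|W).\end{aligned} \tag{9}$$

**The subtracted terms.** Every $u\in\Gamma^c$ lies in some $T_b$. All copies of a user in $G_b$ agree on $T_b$, so $Y_u^\omega$ does not depend on $\omega_b$. Thus $H(Y^\Omega_{\Gamma^c}|W)\le nk^{D-1}$.

For each pair $u,v$ recorded in $E$, the indicators for all $\omega$ are determined by $W$ and $Dk$ bits. These bits say, for each group and each copy, whether its symbols in slots $u$ and $v$ agree. Thus $H(E^\Omega|W)\le nD^3k\le nk^{D-1}$.

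**The main term.** For $t\in A^*$, let $W_t$ consist of $W$ and the restrictions of all copies to $\Gamma\setminus c(t)$. The clusters are disjoint, so

$$H(Y_\Gamma^\Omega|W)\ge\sum_{t\in A^*}H(Y^\Omega_{c(t)}|W_t). \tag{10}$$

Given a value of $W_t$, the words $X^a_{j,c(t)}$ are independent. Together with $x=X_{i,c(t)}$ they form a $D$-grid. We check that this grid is almost always rich.

Fix $b$, $a$ and $u\in c(t)$, and put $S=T_b\cup(\Gamma\setminus c(t))$. The entropy of $U_{b,a,u}$ under the conditional law equals $\sum_{j\ne i}\zeta_j$. Here $\zeta_j=0$ if $j\notin G_b$. Otherwise $\zeta_j$ is $H(X_{j,u}|X_{j,S}=s)$ evaluated at $s=X^a_{j,S}$.

As random variables, the $\zeta_j$ are independent, lie in $[0,1]$, and have means $H(X_{j,u}|X_{j,S})/D$. By Property 3 of Lemma 2, their sum has mean at least $(KD^{-6}-1)/D\ge2K/k$. By Hoeffding's inequality and a union bound over the blocks, the grid fails to be rich with probability at most

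$$D^2k\exp(-2K/k^2)\le\frac1{Dk}.$$

Apply (3) when the grid is rich, and use $\sum_\omega\nu^\omega\le Dk^D$ when it is not. This gives

$$H(Y^\Omega_{c(t)}|W_t)\ge k^D\,\mathbb E\,\nu_i(t)-2k^{D-1}.$$

Substituting in (10) and (9), and dividing by $k^D$, proves (8). ∎

**Remark 1.** *Theorem 1 can be read as an inverse theorem. Suppose that $K\ge D^{20}$ and that the average rate per user exceeds $51/D$. Then some receiver violates (3) on at most $D^{8D+1}$ channel uses, however long the code and however large the alphabet.*

## V. TYPICAL CHANNELS: MAIN RESULTS

We first give a criterion for a random function $h=h_i$ to be scattering. It uses three notions.

- A list $v_1,\dots,v_s$ of interference vectors is *free* over a set $Z$ if, for all $x_1,\dots,x_s$, the vector $(h(x_l,v_l))_{l\le s}$ is uniform and independent of the restriction of $h$ to $\mathbb Z_q\times Z$.
- An outcome of a grid is *light* if every block takes a value of probability at most $q^{-\kappa}$, where $\kappa=K/(4k)$.
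- For an outcome of a grid, $\mathcal N$ is the set of pairs $(u,\omega)$ with $V_u^\omega\ne V_{u'}^\omega$ for all $u'<u$. Thus $|\mathcal N|=\sum_\omega\nu^\omega\le M$.

**Lemma 3.** *Let $K\ge M^3$ and $r=K^3q^{D+1}$. Suppose that for every $D$-grid and every $Z$ with $|Z|\le rM$,*

$$\Pr\big(\text{the outcome is light, and }(V_u^\omega)_{(u,\omega)\in\mathcal N}\text{ is not free over }Z\big)\le q^{-M}. \tag{11}$$

*Then $h$ is $D$-scattering with probability at least $1-2^{-r/2}$.*

*Proof:* Let $Y$ be the array of outputs on a grid. For a fixed grid, a set $\sigma\subseteq[\ell]\times\Omega$ and $y\in\mathbb Z_q^\sigma$, put

$$p(h)=\Pr(\text{light},\ \mathcal N=\sigma,\ Y_\sigma=y\mid h).$$

Then $\mathbb E\,p(h)^r$ is the probability that this event occurs in each of $r$ independent outcomes of the grid, all using the same $h$.

Expose the outcomes one at a time. Let $Z$ be the set of interference vectors seen so far, and expose $h$ on $\mathbb Z_q\times Z$ as well. By (11), the next outcome realizes the event with conditional probability at most $q^{-M}+q^{-|\sigma|}\le2q^{-|\sigma|}$. Markov's inequality therefore gives

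$$\Pr\big(p(h)>4q^{-|\sigma|}\big)\le2^{-r}.$$

Call a grid *rounded* if all probabilities in the laws of its words are multiples of $1/N$, where $N=Kkq^{D+K}<q^{2K}$. The number of choices of a rounded grid, $\sigma$ and $y$ is at most

$$D\,q^D\,D^K\,(N+1)^{Kkq^D}(2q)^M\le2^{3K^2kq^{D+1}}\le2^{r/2}.$$

So with probability at least $1-2^{-r/2}$, we have $p(h)\le4q^{-|\sigma|}$ for all these choices. Fix such an $h$.

Now take any rich grid. Changing each probability of each word by at most $1/N$ produces a rounded grid within total variation distance $Kkq^D/N=q^{-K}$. Call an outcome *good* if every block takes a value of probability at most $q^{-2\kappa}$ in the original grid. A good outcome is light for the rounded grid, because $q^{-2\kappa}+q^{-K}\le q^{-\kappa}$. Hence, in the original grid,

$$\Pr(\text{good},\ \mathcal N=\sigma,\ Y_\sigma=y)\le5q^{-|\sigma|}. \tag{12}$$

The self-information of a $q$-ary symbol exceeds $s\ge1$ with probability at most $q^{1-s}\le2^{1-s}$, so its second moment is less than 9. The self-information of a block is a sum of at most $K$ independent such terms, and its mean is at least $4\kappa$. By Chebyshev's inequality and a union bound over the blocks,

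$$\Pr(\text{not good})\le D^2k\cdot\frac{9K}{4\kappa^2}=\frac{36D^2k^3}{K}\le\frac1M .$$

Let $\Pi=\mathcal N$ on good outcomes and $\Pi=\emptyset$ otherwise. By (12), every value of $(Y,\Pi)$ has probability at most $5q^{-|\Pi|}$. Therefore

$$H(Y,\Pi)\ge\mathbb E|\Pi|-3\ge\mathbb E|\mathcal N|-4 .$$

Finally, $\Pi$ is determined by one bit for goodness and by the at most $D^3k$ indicators of the events $U_{b,a,u}=U_{b,a,u'}$. So $H(Y)\ge\mathbb E|\mathcal N|-5-D^3k$, which implies (3). ∎

### A. Channel Model A: Arbitrary Functions

A random channel belongs to Model A if the following hold for each $i$:

- the maps $h_i(\cdot,v)$, for $v\in\mathbb Z_q^{K-1}$, are mutually independent;
- every single value $h_i(x,v)$ is uniform on $\mathbb Z_q$.

No independence between receivers is required.

**Theorem 2.** *There is an absolute constant $K_0$ such that, for all $K\ge K_0$ and $q\ge2$, a channel from Model A satisfies*

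$$C_{\rm sum}\le1300\,\frac{K\ln\ln K}{\ln K}$$

*with probability at least $1-2^{-qK}$. If one such channel is drawn for each $q$, then almost surely the DoF obey the same bound.*

*Proof:* Take $D=\lfloor\ln K/(25\ln\ln K)\rfloor$. Then $M^3=D^{24D+3}\le K$ and $\kappa\ge K^{2/3}$. In Model A, any list of distinct vectors outside $Z$ is free over $Z$. We bound the ways in which the list in (11) can fail to be of this kind.

For fixed $(u,\omega)$, the outcome is light with $V_u^\omega\in Z$ with probability at most $|Z|q^{-\kappa}$. Vectors indexed by $\mathcal N$ with the same $\omega$ are distinct by definition. If $\omega_b\ne\omega'_b$, then $V_u^\omega=V_{u'}^{\omega'}$ requires the independent blocks $U_{b,\omega_b,u}$ and $U_{b,\omega'_b,u'}$ to coincide. This happens on a light outcome with probability at most $q^{-\kappa}$.

The left side of (11) is thus at most $M^2(r+1)q^{-\kappa}$. This is at most $q^{-M}$, since

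$$M+\log_q\big(M^2(r+1)\big)\le K^{1/3}+4\log_2K+D+2\le\kappa .$$

By Lemma 3, all $h_i$ are $D$-scattering except with probability $K2^{-r/2}\le2^{-qK}$. Theorem 1 gives the bound on $C_{\rm sum}$. The Borel–Cantelli lemma gives the bound on the DoF. ∎

Example 1: Let each $h_i$ be uniform among all functions. Theorem 2 then applies to all but a fraction $2^{-qK}$ of the channels (1). Taking the $h_i$ to be cyclic shifts of one uniform function gives the same statement for symmetric channels.

Example 2: Let $Y_i=X_i+g_i(V_i)$, with $g_i$ uniform among all functions. Each user can achieve rate 1 when the others are silent. Yet the best average rate per user tends to zero as $K$ grows.

### B. Channel Model B: Polynomials with Many Users

Let $q$ be prime and $d\ge2$. Consider

$$Y_i=X_i+P_i(X_1,\dots,X_K), \tag{13}$$

where each $P_i$ is uniform among the polynomials whose monomials all have degree between 2 and $d$. When the $P_i$ are cyclic shifts of one another, this has the form of Channel Model I of [1], with a linear lowest term. Here, however, the alphabet is at most as large as the number of users, whereas [1] lets $q\to\infty$ with $K$ fixed.

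**Theorem 3.** *There is an absolute constant $c_1$, and for each $d\ge2$ a number $K_0(d)$, such that the following holds. If $K\ge K_0(d)$ and $q$ is a prime with $d<q\le K$, then with probability at least $1-2^{-qK}$ the channel (13) satisfies*

$$\frac Kd\le C_{\rm sum}\le c_1\frac Kd .$$

*Proof:* The lower bound holds for every choice of the $P_i$.

**Encoding:** User $j$ has a message $w_j\in\mathbb Z_q$ and sends $tw_j$ in slot $t=1,\dots,d$.

**Decoding:** Receiver $i$ observes $tw_i+\sum_{s=2}^dt^sP_i^{(s)}(w)$, where $P_i^{(s)}$ is the homogeneous part of degree $s$. The matrix $(t^s)_{t,s\in[d]}$ is invertible because $q>d$. So the receiver recovers $w_i$.

**Converse:** Take $D=\lfloor(d-4)/3\rfloor$. If $D<D_0$, the trivial bound $C_{\rm sum}\le K$ suffices. Otherwise, by Lemma 3 and Theorem 1, it is enough to verify (11) for large $K$.

Fix $i$ and condition on the coefficients of all monomials that contain $X_i$. Then $h_i(x,v)=h^0(x,v)+g(v)$, where $h^0$ is fixed. The polynomial $g$ is uniform in the space $\mathcal P$ spanned by the monomials in $v$ of degrees $2,\dots,d$.

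A list is free over $Z$ if, for each of its members, some $\pi\in\mathcal P$ is nonzero at that member and vanishes on $Z$ and at all other members. Indeed, adding a multiple of $\pi$ to $g$ preserves the law of $g$. We now construct such polynomials.

Put $\Delta=D+5$. Since $q\le K$, we have $|Z|\le rM\le MK^{\Delta-1}$. Let $\bar Z$ be the common zero set of all polynomials of degree at most $\Delta$ that vanish on $Z$. We bound $|\bar Z|$ by counting standard monomials, as in [17].

Order the monomials by degree and then lexicographically. Call a monomial *standard* if its restriction to $\bar Z$ is not a linear combination of restrictions of earlier ones. The standard monomials form a basis of the functions on $\bar Z$, their exponents are less than $q$, and their divisors are standard. By the definition of $\bar Z$, those of degree at most $\Delta$ remain linearly independent on $Z$.

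A standard monomial that involves $s$ variables therefore has $\binom s\Delta\le|Z|$, and so $s\le s_0=\Delta M^{1/\Delta}K^{1-1/\Delta}$. For fixed $d$, the quantity $\kappa$ is linear in $K$. Hence, for large $K$,

$$|\bar Z|\le(Kq)^{s_0}\le q^{\kappa/2}.$$

Consider two conditions on an outcome of a grid:

1) no $V_u^\omega$ lies in $\bar Z$;
2) no block $U_{b,a,u}$ lies in the linear span of the blocks $U_{b,a',u'}$ with $a'\ne a$ and $u'\in[\ell]$.

The span in Condition 2 has at most $q^{Dk}$ elements and is independent of $U_{b,a,u}$. So, for large $K$, the probability that the outcome is light and violates one of the conditions is at most

$$Mq^{-\kappa/2}+D^2k\,q^{Dk-\kappa}\le q^{-M}.$$

Suppose that both conditions hold, and let $(u,\omega)\in\mathcal N$. Let $\pi$ be the product of the following factors, each chosen to be nonzero at $V_u^\omega$:

- a polynomial of degree at most $\Delta$ that vanishes on $Z$;
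- for each $b\in[D]$, a homogeneous linear form in the variables of $G_b$ that vanishes at all $U_{b,a',u'}$ with $a'\ne\omega_b$;
- for each $u'\ne u$ with $(u',\omega)\in\mathcal N$, an affine function that vanishes at $V_{u'}^\omega$.

Then $\pi$ vanishes on $Z$ and at every other vector indexed by $\mathcal N$. Its monomials have degree at least $D\ge2$ and at most $\Delta+D+(D-1)=3D+4\le d$. So $\pi\in\mathcal P$, and (11) follows. ∎

**Remark 2.** *With $d=3D+4$, this proof gives $D$-scattering channels whose sum capacity is at least $K/(3D+4)$. Theorem 1 is therefore tight up to an absolute constant.*

### C. Channel Model C: Polynomials over Large Alphabets

For contrast, we record that typical channels of bounded degree do keep a constant share as $q\to\infty$. In particular, typical linear channels attain $K/2$ in the same setting as Theorem 2. The scheme is the real alignment construction of [3], transferred to $\mathbb Z_q$.

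**Proposition 1.** *Fix $K\ge2$, $d\ge1$ and $\epsilon>0$. Let the $h_i$ be independent uniform polynomials of degree at most $d$. As $q\to\infty$ through the primes, $C_{\rm sum}\ge K/(2d)-\epsilon$ with probability tending to one.*

*Proof:* Subtract the constant terms and use the encoding from Theorem 3. Then $d$ channel uses deliver $\sum_ja_{ij}w_j$ to Receiver $i$, where the linear coefficients $a_{ij}$ are independent and uniform.

Let $\mathcal M_s$ be the set of monomials in the cross gains $a_{ij}$, $i\ne j$, with all exponents less than $s$. Put $Q=\lfloor q^{(1-1/s)/(2|\mathcal M_{s+1}|)}\rfloor$. User $j$ encodes digits $z_{j,\mu}\in\{0,\dots,Q-1\}$ as

$$w_j=\sum_{\mu\in\mathcal M_s}z_{j,\mu}\,\mu(a).$$

Receiver $i$ can confuse two of its own messages only if $a_{ii}F(a)+F'(a)=0$. Here $F\ne0$ and $F'$ are combinations of $\mathcal M_{s+1}$ with integer coefficients of absolute value less than $KQ$. There are $O_{K,s}(q^{1-1/s})$ such polynomials. By the Schwartz–Zippel lemma, each vanishes with probability at most $K^2s/q$.

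So, with probability tending to one, all receivers decode without error. The rate of each user tends to $(1-1/s)|\mathcal M_s|/(2d|\mathcal M_{s+1}|)$, which approaches $1/(2d)$ as $s$ grows. ∎

## VI. CONCLUSION

The $K/2$ law of linear channels does not extend to arbitrary input-output maps. On almost every deterministic interference channel, the DoF per user vanish as the number of users grows. When many users do obtain a constant share, the channel must have a dependency that is visible at bounded block length.

Two questions remain. First, Theorem 2 is informative only for very large $K$, and it does not determine the DoF of a uniformly random channel. We expect the answer to be 1. Second, the upper bound in Theorem 3 requires $q\le K$. We have not proved an $O(K/d)$ bound for typical polynomials of fixed degree as $q\to\infty$, which would match Proposition 1. By Theorem 1, it would suffice to show that, for large $K$, such polynomials are $D$-scattering with $D$ proportional to $d$.
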